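# Learning Robust Safety Controllers for Sparse Polynomial Systems of Unknown Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a *direct data-driven* design of quadratic *robust control barrier certificates (R-CBCs)* and *robust safety controllers (R-SCs)* for discrete-time input-affine polynomial systems under bounded disturbances, when the coefficients, the monomials and the *degree* are all unknown. In place of a dictionary, we assume a bound $s$ on the number of monomials, none of which is constant. The data must pass finite nonsingularity tests, as almost all data do. They must also meet a *depth condition*, which requires samples that reach beyond the region to be certified. In state dimension $n$, $(n+1)s$ such samples yield matrix inequalities whose solutions certify infinite-horizon safety for every consistent system. With $2(n+1)s$ such samples, every model-based design with a sufficient margin is a solution, and the required margin does not depend on the degree. If $s$ is at least twice the true number of monomials, order $ns$ samples are necessary for open-loop experiments under worst-case disturbances. The resulting *sum-of-squares (SOS)* program is finite, but its size grows at least exponentially with $s$.

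## I. Introduction

Safety-critical systems often have to be controlled without a reliable model. *Indirect* data-driven methods first identify one, whereas *direct* methods pass from measurements to a controller. Either way, a formal guarantee covers only the systems allowed by the prior assumptions, so these assumptions should be as weak as possible.

Barrier certificates prove safety through a level set that separates the trajectories from the unsafe region. Akbarzadeh, Ashoori and Lavaei [1, Theorem 2] construct a quadratic R-CBC and its R-SC from one disturbed trajectory of a polynomial system. They need a dictionary containing every monomial of the dynamics, and a data matrix of full row rank. If the dictionary is built from a degree bound $d$, this takes at least $\binom{n+d}{d}-1$ samples. If $d$ is underestimated, the guarantee is lost.

Later work keeps the dictionary. The design in [2] shortens the experiment by using a nominal model with a known error bound, together with one multiplier per sample as in [3]. The extension to delays in [4] also presumes known degree bounds. Nonparametric methods require a known Lipschitz constant or function-space norm instead [5]. Sparse identification works inside a finite library [6], [7], and the degree selection in [8] relies on a rank condition.

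Several results on sparse polynomials need no degree bound. The interpolation method of [9] uses exact values at prescribed points. The Remez-type inequality of [10] concerns one variable and sets of positive measure. VC bounds [11] control errors on most of a region, whereas safety concerns all of it. The closest inequalities for finite sampling sets are the Turán–Nazarov-type estimates of [12], [13], whose constants depend on the size of the exponents.

**Primary Contributions.** We remove the dictionary, the degree bound and the associated rank condition from [1, Theorem 2]. We assume only a bound $s$ on the number of monomials. Every dictionary supplies such a bound, but the bound limits neither the degree nor the Lipschitz constant.

1. We show that an unknown degree acts like a small number of outliers. Above a degree computed from the data, monomials are negligible except at $n+1$ samples per monomial (Lemma 2).
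2. Under checkable nonsingularity and depth conditions, we obtain a deterministic safety guarantee from $(n+1)s$ samples and a feasibility guarantee from $2(n+1)s$ samples (Theorem 2). For a known dictionary, our inequality contains that of [1] (Remark 2).
3. When $s$ is at least twice the true number of monomials, we show that depth of order $s$ is necessary, and that open-loop experiments need order $ns$ samples in the worst case (Theorem 3). The order $ns$ is attained for fully actuated systems under small disturbances (Section IV).

To our knowledge, this is the first such safety design that needs no prior bound on the degree or on any norm of the dynamics.

## II. System Description

### A. Notation

We write $\mathbb N=\{0,1,\dots\}$, and $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. The sum of the absolute entries of a vector or matrix is $|\cdot|_1$. Unit vectors are denoted by $\mathbf e_l$, symmetric blocks by $\star$, and $\log^+t=\max\{\log t,0\}$.

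Let $z=[x;u]\in\mathbb R^{n+m}$ and $u_0:=1$. For $\alpha=(a,l)\in\mathbb Z^n\times\{0,\dots,m\}$, set $z^\alpha=x^au_l$ and call $|a|_1$ the degree of $\alpha$. The set $\mathcal E$ consists of all $\alpha\ne(0,0)$ with $a\in\mathbb N^n$. A polynomial $h=\sum_{\alpha\in\mathcal E}c_\alpha z^\alpha$, with scalar or vector coefficients, is *$j$-sparse* if at most $j$ coefficients are nonzero.

### B. Discrete-Time Input-Affine Polynomial Systems

**Definition 1 (dt-IAPS).** An $s$-sparse discrete-time input-affine polynomial system is
$$\Theta:\ x^+=F(z)+w,\qquad \|w\|^2\le\delta,\tag{1}$$
where $F$ is $s$-sparse with coefficients in $\mathbb R^n$, and $u\in\mathbb R^m$.

Only $s\ge1$ and $\delta$ are known. The dynamics $A\mathcal R(x)+B\mathcal G(x)u$ of [1], with $\mathcal R(x)\in\mathbb R^N$, $\mathcal R(0)=0$ and $\mathcal G(x)\in\mathbb R^{\hat N\times m}$, have this form with $s=N+m\hat N$.

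We factor each monomial as $z^\alpha=\ell_\alpha(x)z$. For $\alpha=(a,l)$ with $l\ge1$, take $\ell_\alpha=x^a\mathbf e_{n+l}^\top$. For $l=0$, take $\ell_\alpha=(x^a/x_i)\mathbf e_i^\top$, where $i$ is the first index with $a_i\ge1$. Then
$$h(z)=M_h(x)z,\qquad M_h(x):=\sum_\alpha c_\alpha\ell_\alpha(x).$$
For finite $S\subset\mathcal E$, the matrix $\mathbb L_S(x)$ has rows $\ell_\alpha(x)$, $\alpha\in S$.

### C. Robust Control Barrier Certificates

Fix an initial set $X_0$, an unsafe set $X_1$ and a compact design region $X\subset\mathbb R^n$.

**Definition 2 (R-CBC [1]).** Let $0<\gamma_1<\gamma_2$, $\lambda\in(0,1]$ and $\rho\ge0$. A function $\mathcal B\ge0$ is an R-CBC with R-SC $u(\cdot)$ if
$$\mathcal B\le\gamma_1\text{ on }X_0,\quad \mathcal B\ge\gamma_2\text{ on }X_1,\quad \tilde X:=\{\mathcal B<\gamma_2\}\subseteq X,\quad \rho\delta\le(1-\lambda)\gamma_2,\tag{2}$$
and, for all $x\in\tilde X$ and $\|w\|^2\le\delta$,
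$$\mathcal B(F(x,u(x))+w)\le\lambda\mathcal B(x)+\rho\|w\|^2.\tag{3}$$

The inclusion $\tilde X\subseteq X$ makes explicit that the state stays in the design region.

**Theorem 1 (Robust Safety Guarantee [1]).** Under an R-SC, no trajectory starting in $X_0$ reaches $X_1$.

*Proof.* By (2) and (3), $\mathcal B(x)<\gamma_2$ implies $\mathcal B(x^+)<\gamma_2$. Thus $\tilde X$ is invariant. It contains $X_0$ and does not meet $X_1$. ∎

> **Problem 1.** Given $s$, $\delta$ and finitely many transitions of (1), find one R-CBC and one R-SC that are valid for every $s$-sparse system, of any degree, that could have generated these transitions.

## III. Data-Driven Construction of R-CBCs and R-SCs

The data are $T$ transitions
$$y(k)=F(z(k))+w(k),\qquad k=0,\dots,T-1.$$
Along a single trajectory $y(k)=x(k+1)$, but any selection of transitions may be used. An $s$-sparse system is *consistent* if it explains the data with $\|w(k)\|^2\le\delta$. Put $\xi(k)=[\log|x_1(k)|;\dots;\log|x_n(k)|]$.

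Our first condition concerns how far the samples reach. The *depth* of $X$ is
$$\operatorname{dep}(X):=\min_{x\in X,\ a\in\mathbb N^n}\#\{k:\ |x(k)^a|\ge|x^a|\}.$$

**Remark 1.** If $\tau$ samples satisfy $|x_l(k)|\ge\max_{x\in X}|x_l|$ for every $l$, then $\operatorname{dep}(X)\ge\tau$. For a box $X=\prod_l[-\bar x_l,\bar x_l]$, the depth is below $\tau$ exactly when some $a\ge0$ satisfies $a^\top(\log\bar x-\xi(k))>0$ at $T-\tau+1$ samples. Finitely many linear programs decide this.

Our second condition is a nonsingularity test. For $j\ge1$, define the following constants, with value $\infty$ whenever an inverse does not exist.

- $R$ is the largest of the numbers $|z_l(k)|$ and $|z_l(k)|^{-1}$.
- $\kappa_j(d)$ is the maximum of $|V^{-1}|_1$ over square matrices $V=[z(k)^\alpha]$ of size at most $j$. Rows correspond to distinct samples, and columns to distinct $\alpha\in\mathbb Z^n\times\{0,\dots,m\}$ of degree at most $d$. Note that $\kappa_j(d)\ge1$.
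- $\omega_j$ is the maximum of $|\Omega^{-1}|_1$ over *tree matrices*. To form one, take $n+1$ spanning trees on $\{0,\dots,C\}$, where $1\le C\le j$, and label their $(n+1)C$ edges with distinct samples. An edge $\{i,i'\}$ with label $k$ contributes the row $(\mathbf e_i-\mathbf e_{i'})^\top\otimes[1\ \ \xi(k)^\top]$, where $\mathbf e_0:=0\in\mathbb R^C$.

For a tolerance $\eta\in(0,1]$, set
$$H(d)=\frac{2j\,\kappa_j(d)R^{d+1}}{\eta},\qquad d_0=0,\qquad d_{t+1}=d_t+\lceil\omega_j\log H(d_t)\rceil.\tag{4}$$
Define $D_j(\eta):=d_j$ if $\omega_j,H(d_0),\dots,H(d_j)$ are finite, and $D_j(\eta):=\infty$ otherwise. This involves finitely many matrices and no knowledge of $F$. We call the samples *generic* if $R<\infty$ and all matrices $V$ and $\Omega$, for all $j$ and $d$, are nonsingular.

**Lemma 1.** Almost every tuple $(z(0),\dots,z(T-1))$ is generic. For every $F$, almost every choice of initial state, inputs and disturbances produces a generic trajectory. For fixed $j$ and $\eta$ with $T\ge(n+1)j$, the numbers $R$, $D_j(\eta)$ and $\kappa_j(D_j(\eta))$ are bounded on a neighborhood of any generic tuple.

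*Proof.* Each $\det V$ is a nonzero Laurent polynomial in the samples, because different permutations contribute different monomials.

Each $\det\Omega$ is a polynomial in the $\xi(k)$. To see that it is nonzero, take $n+1$ affinely independent points and assign one of them to all edges of each tree. A kernel vector describes affine functions $f_1,\dots,f_C$, with $f_0=0$, that agree across each edge at its assigned point. Since the trees are connected, every $f_i$ vanishes at all $n+1$ points, so the kernel is trivial.

Hence the non-generic tuples lie in a countable union of null sets. The map from initial state, inputs and disturbances to states and inputs is a triangular bijection with unit Jacobian, which gives the second claim. Finally, $R$, $\omega_j$ and each $\kappa_j(d)$ are continuous at a generic tuple, and $H$ is nondecreasing in $d$. Induction in (4) gives the last claim. ∎

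The next lemma is the key step. We group exponents by gaps, as is customary for lacunary polynomials [14], and count the samples at which two groups have comparable size. Tree matrices of this kind come from rigidity theory [15].

**Lemma 2 (Degree Reduction).** Let $T\ge(n+1)j$ and $D:=D_j(\eta)<\infty$. Let $h$ be $j$-sparse with $\|h(z(k))\|\le1$ for all $k$. Then its support splits into sets $S$ and $S'$ such that:

(a) all exponents in $S$ have degree at most $D$, and $\sum_{\alpha\in S}\|c_\alpha\|\le2\kappa_j(D)$;

(b) if $S'\ne\emptyset$, then $\sum_{\alpha\in S'}\|c_\alpha z(k)^\alpha\|\le\eta$ for all but at most $(n+1)|S'|-1$ samples.

*Proof.* *Grouping.* Start with one group for each vector $a$ in the support, with center $a$. Include a group with center $0$, even if it is empty.

At stage $t$, every member of a group is within $\ell_1$-distance $d_t$ of its center. If two centers are within $\omega_j\log H(d_t)$, merge their groups and pass to stage $t+1$. Keep one of the two centers, choosing $0$ when it is present. There are at most $j+1$ groups initially, so the process stops at some stage $t\le j$.

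Write $d=d_t$, $H=H(d)$ and $\kappa=\kappa_j(d)$. The final groups $S_0,\dots,S_C$ have centers $a_0=0,a_1,\dots,a_C$ with
$$|a_i-a_{i'}|_1>\omega_j\log H\qquad(i\ne i').\tag{5}$$
Take $S=S_0$ and $S'=S_1\cup\dots\cup S_C$. Let $h_i$ be the part of $h$ supported on $S_i$, let $b_i=\sum_{\alpha\in S_i}\|c_\alpha\|$, and put
$$\sigma_0(k)\equiv\sigma_0:=\max\{b_0,1\},\qquad \sigma_i(k):=b_i|x(k)^{a_i}|\quad(i\ge1).$$
For every $i$ and $k$,
$$\sum_{\alpha\in S_i}\|c_\alpha z(k)^\alpha\|\le R^{d+1}\sigma_i(k).\tag{6}$$

*Cancellation within a group.* Say that group $i$ *cancels* at $k$ if $\|h_i(z(k))\|<b_i|x(k)^{a_i}|/\kappa$. A nonempty group cancels at no more than $|S_i|-1$ samples. Otherwise, take $|S_i|$ such samples and invert the matrix $V$ with the shifted exponents $(a-a_i,l)$. Taking the maximum over these samples gives the contradiction
$$b_i\le\kappa\max_k\frac{\|h_i(z(k))\|}{|x(k)^{a_i}|}<b_i.$$

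*Ties between groups.* Call $k$ *tied* if $|\log\sigma_i(k)-\log\sigma_{i'}(k)|\le\log H$ for some $i\ne i'$. For $C\ge1$, we claim that fewer than $(n+1)C$ samples are tied.

Suppose otherwise, and draw one edge $\{i,i'\}$ for each tied sample. Choose a minimal vertex set $W$ with $|W|\ge2$ that spans at least $(n+1)(|W|-1)$ edges, and retain exactly that many. Every nonempty $W'\subseteq W$ then spans at most $(n+1)(|W'|-1)$ retained edges. By the theorem of Nash-Williams [16], a loopless multigraph with this property splits into $n+1$ forests. The edge count forces each forest to be a spanning tree of $W$.

Each $\log\sigma_i(k)$ is affine in $\xi(k)$ with gradient $a_i$. Fix $i_0\in W$, and stack the coefficients of $\log\sigma_i-\log\sigma_{i_0}$, for $i\in W\setminus\{i_0\}$, into a vector $v$. The associated tree matrix satisfies $\|\Omega v\|_\infty\le\log H$. Hence $|v|_1\le\omega_j\log H$, contradicting (5).

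*The remaining samples.* Call $k$ *exceptional* if it is tied or some group $i\ge1$ cancels there. If $C=0$, no sample is exceptional. Otherwise their number is at most
$$(n+1)C-1+|S'|-C\le(n+1)|S'|-1.$$
At any other sample, one $\sigma_i(k)$ exceeds all the others by a factor greater than $H$. If $i\ge1$, then (6) and (4) give
$$1\ge\|h(z(k))\|\ge\Big(\frac1\kappa-\frac{jR^{d+1}}H\Big)\sigma_i(k)\ge\frac{\sigma_i(k)}{2\kappa}.\tag{7}$$
This is impossible, since $\sigma_i(k)>H\sigma_0\ge2\kappa$. Thus group $0$ dominates at every non-exceptional sample.

Fewer than $(n+1)j$ samples are exceptional or have group $0$ canceling, so some sample has neither property. If $b_0\ge1$, then (7) holds there with $i=0$. In all cases, therefore, $\sigma_0\le2\kappa$, which proves (a). At non-exceptional samples, (6) bounds the sum in (b) by $jR^{d+1}\sigma_0/H\le\eta$. ∎

We now represent all consistent systems by finitely many models with a small remainder. Fix $\varepsilon\in(0,1]$ and set
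$$\bar y=1+\sqrt\delta+\max_k\|y(k)\|,\qquad D=D_s\Big(\frac{\varepsilon}{sR\bar y}\Big),\qquad r=\sqrt\delta+\varepsilon.\tag{8}$$
A *cell* $(S,K)$ consists of a set $S\subset\mathcal E$ of at most $s$ exponents of degree at most $D$, and a set $K$ obtained by deleting $(n+1)(s-|S|)$ samples. Write $\phi_S(k)=\mathbb L_S(x(k))z(k)$.

By the definition of depth, for every $\alpha\in\mathcal E$ and $x\in X$,
$$\|\ell_\alpha(x)\|\le\|\ell_\alpha(x(k))\|\le R\,|z(k)^\alpha|\quad\text{for at least }\operatorname{dep}(X)\text{ samples}.\tag{9}$$

**Lemma 3 (Data-Based Representation).** Let $\operatorname{dep}(X)\ge(n+1)s$ and $D<\infty$. For every consistent $F$, there are a cell $(S,K)$ and a matrix $\tilde A$ such that
$$\|y(k)-\tilde A\phi_S(k)\|\le r\ \ (k\in K),\qquad \|M_F(x)-\tilde A\mathbb L_S(x)\|\le\varepsilon\ \ (x\in X).\tag{10}$$

*Proof.* Apply Lemma 2 to $F/\bar y$, and let $\tilde A$ collect the coefficients of $F$ on $S$. Since $|S'|\le s-|S|$, we can choose $K$ to avoid the exceptional samples. At every non-exceptional sample,
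$$\sum_{\alpha\in S'}\|c_\alpha z(k)^\alpha\|\le\frac{\varepsilon}{sR},$$
which gives the first bound. Fewer than $(n+1)s$ samples are exceptional, so (9) holds at a non-exceptional one. Hence $\|c_\alpha\ell_\alpha(x)\|\le\varepsilon/s$ for each $\alpha\in S'$ and $x\in X$. Summing gives the second bound. ∎

Feasibility will depend on the least constant $\Lambda$ such that
$$\|M_h(x)\|^2\le\frac{\Lambda^2}{T}\sum_{k\in K}h(z(k))^2\tag{11}$$
for all $x\in X$, all $t\in\{0,\dots,s\}$, all scalar $(2s-t)$-sparse $h$ *of any degree*, and all $K$ omitting $(n+1)t$ samples. This constant is positive and depends only on $s$, $X$ and the points $z(k)$.

**Lemma 4 (Degree-Independent Sampling Inequality).** If $\operatorname{dep}(X)\ge2(n+1)s$ and $D':=D_{2s}(1)<\infty$, then
$$\Lambda\le2\sqrt T\,\big(\kappa_{2s}(D')R^{D'}+sR\big)<\infty.$$

*Proof.* Put $j=2s-t$. The samples in $K$ give $X$ depth at least $(n+1)j$. Their constants of order $j$ are no larger than the constants of order $2s$ for the full data.

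Suppose that $|h(z(k))|\le1$ on $K$, and apply Lemma 2 to these samples with $\eta=1$. By (9), $\|\ell_\alpha(x)\|\le R^{D'}$ for $\alpha\in S$. Using (9) at a non-exceptional sample gives $\|c_\alpha\ell_\alpha(x)\|\le R$ for $\alpha\in S'$. Thus $\|M_h(x)\|\le2\kappa_{2s}(D')R^{D'}+2sR$, and the claim follows by homogeneity. ∎

A *candidate* consists of $Z\succ0$, a polynomial matrix $Y(x)\in\mathbb R^{m\times n}$, and constants $\pi>0,\lambda,\gamma_1,\gamma_2$ such that (2) holds with
$$P=Z^{-1},\qquad \mathcal B(x)=x^\top Px,\qquad \rho=(1+1/\pi)\|P\|.$$
These requirements do not involve the dynamics. Let $\Psi(x)=[Z;Y(x)]$. The candidate has *margin $\theta$ for $F$* if
$$\begin{bmatrix}\lambda Z&(M_F(x)+E)\Psi(x)\\ \star&(1+\pi)^{-1}Z\end{bmatrix}\succ0\qquad\forall x\in X,\ \|E\|\le\theta.\tag{12}$$
For $E=0$, this is the strict form of the model-based inequality underlying [1]. By compactness, any candidate satisfying it has some positive margin. We can now state the main result.

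**Theorem 2 (Dictionary-Free R-CBC and R-SC).** Consider an $s$-sparse dt-IAPS of unknown degree. Suppose that $\operatorname{dep}(X)\ge(n+1)s$ and that $D<\infty$ in (8).

(i) *Safety.* Suppose that a candidate admits, for each cell $(S,K)$, multipliers $\nu(x)\ge0$ and $\mu_k(x)\ge0$ such that, for all $x\in\tilde X$,
$$\begin{bmatrix}\lambda Z-\nu I_n&0&0&0\\ \star&0&0&\mathbb L_S\Psi\\ \star&\star&\nu I_{n+m}&\varepsilon\Psi\\ \star&\star&\star&(1+\pi)^{-1}Z\end{bmatrix}+\sum_{k\in K}\mu_k\begin{bmatrix}y(k)y(k)^\top-r^2I_n&-y(k)\phi_S(k)^\top&0&0\\ \star&\phi_S(k)\phi_S(k)^\top&0&0\\ \star&\star&0&0\\ \star&\star&\star&0\end{bmatrix}\succeq0.\tag{13}$$
Then $\mathcal B(x)=x^\top Px$ is an R-CBC with R-SC $u=Y(x)Px$ for every consistent system.

(ii) *Feasibility.* Suppose also that $\operatorname{dep}(X)\ge2(n+1)s$ and $D_{2s}(1)<\infty$. Then every candidate with margin
$$\theta=2\Lambda(\sqrt\delta+\varepsilon)+\varepsilon\tag{14}$$
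for the true system satisfies (13) strictly on $X$ for all cells, with polynomial multipliers that are positive on $X$.

Both finiteness conditions hold for generic samples.

*Proof.* Define
$$\mathcal Q(v,\zeta,g)=\lambda v^\top Zv+2\zeta^\top\Psi g+(1+\pi)^{-1}g^\top Zg.$$
The quadratic form of (13) at $[v;p;q;g]$ is
$$\mathcal Q(v,\mathbb L_S^\top p+\varepsilon q,g)+\sum_{k\in K}\mu_k\Delta_k+\nu(\|q\|^2-\|v\|^2),\tag{15}$$
where $\Delta_k=(y(k)^\top v-\phi_S(k)^\top p)^2-r^2\|v\|^2$.

(i) Let $F$ be consistent, and take the cell and the matrix $\tilde A$ from Lemma 3. For $x\in\tilde X$, choose
$$p=\tilde A^\top v,\qquad q=(M_F-\tilde A\mathbb L_S)^\top v/\varepsilon.$$
By (10), all multiplier terms in (15) are nonpositive. Therefore $\mathcal Q(v,M_F^\top v,g)\ge0$ for all $v$ and $g$.

The undisturbed closed-loop successor of $x$ is $f=M_F\Psi Px$. Taking $v=Pf$ and $g=-\lambda Px$ gives $(1+\pi)f^\top Pf\le\lambda x^\top Px$. As in [1], Young's inequality now yields
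$$\mathcal B(f+w)\le(1+\pi)f^\top Pf+(1+1/\pi)w^\top Pw\le\lambda\mathcal B(x)+\rho\|w\|^2.$$

(ii) We use the strict S-lemma [17]. It states that if a quadratic form $q_1$ is positive at all nonzero points with $q_2\le0$, and the quadratic form $q_2$ takes a negative value, then $q_1+\tau q_2$ is positive definite for some $\tau>0$.

Every $\zeta$ with $\|\zeta\|\le\theta\|v\|$ equals $E^\top v$ for some $\|E\|\le\theta$. By (12), each $x\in X$ thus admits $\tau>0$ such that
$$\mathcal Q(v,M_F^\top v+\zeta,g)+\tau(\|\zeta\|^2-\theta^2\|v\|^2)\tag{16}$$
is positive definite in $(v,\zeta,g)$. This property is convex in $\tau$ and open in $(x,\tau)$. A partition of unity gives a continuous choice $\tau(x)$. Since $X$ is compact, uniform approximation gives a polynomial one.

Put $\theta_1=2\Lambda r$, so that $\theta=\theta_1+\varepsilon$, and choose
$$\mu_k=\frac{2\Lambda^2\theta\tau}{T\theta_1},\qquad \nu=\varepsilon\theta\tau.$$
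Fix a cell and vectors $v,p,q,g$. The scalar polynomial $h(z)=p^\top\mathbb L_S(x)z-v^\top F(z)$ is $(s+|S|)$-sparse, and
$$h(z(k))=\phi_S(k)^\top p-y(k)^\top v+w(k)^\top v.$$
Hence $h(z(k))^2\le2\Delta_k+4r^2\|v\|^2$. Let $\zeta_1=M_h^\top=\mathbb L_S^\top p-M_F^\top v$. Inequality (11), with $t=s-|S|$, gives
$$\|\zeta_1\|^2-\theta_1^2\|v\|^2\le\frac{2\Lambda^2}T\sum_{k\in K}\Delta_k.$$
For $\zeta=\zeta_1+\varepsilon q$, the Cauchy–Schwarz inequality gives
$$\|\zeta\|^2-\theta^2\|v\|^2\le\frac{\theta}{\theta_1}\big(\|\zeta_1\|^2-\theta_1^2\|v\|^2\big)+\varepsilon\theta\big(\|q\|^2-\|v\|^2\big).$$
These two estimates show that (15) is at least (16), so it is nonnegative.

If (15) vanishes, then $v=g=0$, and (15) reduces to $\sum_{k\in K}\mu_k(\phi_S(k)^\top p)^2+\nu\|q\|^2$. Thus $q=0$. Also $p=0$, because $|K|\ge|S|$ and $\kappa_s(D)<\infty$. Hence (13) is strict. ∎

**Remark 2.** The proof of (i) uses the cells only through (10). With a known dictionary, (10) holds for a single cell containing all samples, with $\varepsilon=0$ and no depth condition; one takes $q=0$ in the proof. In the notation of [1], replace $\mathbb L_S$ by $\operatorname{blkdiag}(\mathbb L,\mathcal G)$ and set $Y=\mathbb U_{0,T}\mathcal H$, $\mu_k=\alpha(x)$ and $\nu=0$. After deleting the zero block and changing the sign of $g$, (13) is the matrix inequality of [1, Theorem 2]. Every design certified there is therefore recovered.

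**Lemma 5 (SOS Computation).** Let $X=\{x:\beta_l(x)\ge0\text{ for all }l\}$ for finitely many polynomials, one of which has the form $\bar r^2-\|x\|^2$. Condition (13) holds if its left-hand side and all multipliers have the form $\Sigma_0+\sum_l\beta_l\Sigma_l$, with SOS matrices $\Sigma_l$ of the appropriate size. For the candidates in Theorem 2(ii), such representations exist.

*Proof.* Expressions of this form are positive semidefinite on $X$. Conversely, for such a description of $X$, every symmetric polynomial matrix that is positive definite on $X$ has this form [18]. ∎

For fixed $\lambda$, $\pi$ and polynomial degrees, these are semidefinite constraints on $Z$, $Y$ and the multipliers.

**Algorithm 1: Dictionary-free design of an R-CBC and its R-SC**

1. Collect transitions and verify $\operatorname{dep}(X)\ge(n+1)s$.
2. Choose $\varepsilon$, compute $D$ from (4) and (8), and verify $D<\infty$.
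3. Fix $\lambda$ and $\pi$, and solve the conditions of Lemma 5 for all cells with common $Z\succ0$ and $Y$.
4. If (2) holds for some $\gamma_1<\gamma_2$, return $\mathcal B(x)=x^\top Px$ and $u=Y(x)Px$.

**Remark 3.** The number of cells grows at least exponentially with $s$, and $D$ can be very large. We make no claim of computational efficiency. The size of $D$ does not affect the margin (14), which involves the best constant in (11).

We next show that neither a depth condition nor the order $ns$ can be avoided.

**Theorem 3 (Necessary Data).** Let the true system have $s_0<s$ monomials, and let $\delta>0$.

(i) Suppose that $\|w(k)\|^2<\delta$ for all samples. If a quadratic R-CBC and an R-SC are valid for all consistent systems, then $\operatorname{dep}(\tilde X)\ge s-s_0$.

(ii) Suppose that $X_0$ has nonempty interior, $X_1\ne\emptyset$ and $1\le T\le n\lfloor(s-s_0)/2\rfloor$. For every initial state and input sequence of length $T$, there are arbitrarily small disturbances for which no controller is safe for all consistent systems.

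*Proof.* (i) Otherwise there are $x^*\in\tilde X$ and $a\in\mathbb N^n$ such that $J=\{k:|x(k)^a|\ge|(x^*)^a|\}$ has fewer than $s-s_0$ elements. For $t\in\mathbb N$, the polynomial
$$h_t(x)=x^{ta}\,x_1\prod_{k\in J}(x_1-x_1(k))$$
is $(s-s_0)$-sparse. Since $\tilde X$ is open, we can move $x^*$ slightly so that $h_t(x^*)\ne0$ for all $t$, while keeping $|x(k)^a|<|(x^*)^a|$ for $k\notin J$. Then $h_t(x(k))/h_t(x^*)\to0$ for every $k$.

For any $c\in\mathbb R^n$, the system $F+c\,h_t/h_t(x^*)$ is therefore consistent for large $t$. The successor of $x^*$ can thus be arbitrary, contradicting (3).

(ii) It suffices to find disturbances and a nonzero $(s-s_0)$-sparse scalar $h(x)$ that vanishes at $x(0),\dots,x(T-1)$. Indeed, $F+ch$ is then consistent for every $c\in\mathbb R^n$. At a point of $X_0$ with $h\ne0$, whatever input is applied, some $c$ sends the state into $X_1$. For $T=1$, take $h=x_1(x_1-x_1(0))$.

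Let $T\ge2$. The map from $w(0),\dots,w(T-2)$ to $x(1),\dots,x(T-1)$ is a homeomorphism. Hence there are open balls $O_1,\dots,O_{T-1}$ in the coordinates $\xi=\log|x|$, each with a fixed sign pattern of $x$, such that every selection of states from them is produced by disturbances as small as prescribed. Add $O_0=\{\xi(0)\}$ if $x(0)$ has no zero coordinate.

Choose the balls so that these sets have strictly separated projections on the first axis. Order the sets along that axis, and divide them into $G\le\lfloor(s-s_0)/2\rfloor$ consecutive groups of at most $n$ sets. Let $\tau_1<\dots<\tau_{G-1}$ separate the groups. Among the functions $\varphi_i(\xi)=\sum_{l<i}(\xi_1-\tau_l)$, the $i$th is strictly the largest on group $i$.

Some hyperplane contains all centers in group $i$. Approximating its normal by a rational vector and scaling gives an affine function $\psi_i$, with integer gradient, that takes both signs on each ball of the group. If the group contains $O_0$, we can also arrange $\psi_i(\xi(0))=0$. For $t\in\mathbb N$, put
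$$g_t=\sum_{i=1}^Ge^{2t\varphi_i}\big(e^{2\psi_i}-1\big).$$
On group $i$, we have $e^{-2t\varphi_i}g_t\to e^{2\psi_i}-1$. If $O_0$ is present, replace the constant $1$ in its group's summand by the number $1+o(1)$ that makes $g_t(\xi(0))=0$. The limits do not change.

For large $t$, the function $g_t$ takes both signs on every ball and so has a zero there. Select these zeros as the states. As a function of $x$, $g_t$ is a nonzero Laurent polynomial with at most $2G$ terms. Multiplying it by a large power of $x_1\cdots x_n$ gives $h$, which also vanishes at $x(0)$ if that state has a zero coordinate. ∎

## IV. Case Studies

Both case studies are analytical. The first attains the order $ns$ on a single trajectory, and the second bounds $\Lambda$ explicitly.

**Fully actuated systems.** Let $x^+=f(x)+u+w$, where $f$ is $(s-n)$-sparse of arbitrary degree. Suppose that $X_0\subseteq\{\|x\|^2\le\gamma_1\}$ and $\{\|x\|^2<\gamma_2\}\subseteq X\setminus X_1$, with $0<\gamma_1<\gamma_2$.

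**Proposition 1.** There are an open-loop experiment of length at most $4(n+1)s$ and numbers $\varepsilon,\delta_0>0$, all depending on $f$, with the following property. For every $\delta\le\delta_0$ and *every* admissible disturbance, the transitions at even times satisfy the hypotheses of Theorem 2, and some candidate solves (13).

*Proof.* Write $M_F=[M_1\ \ I_n]$. Take $Z=I_n$, $Y=-M_1$, $\lambda=1/2$ and $\pi=1$. This is a candidate for $\delta\le\gamma_2/4$. Since $M_F\Psi=0$, it has some margin $\theta_0>0$.

Choose a generic tuple of $2(n+1)s$ state-input pairs whose state coordinates strictly exceed those of $X$ in absolute value. Visit these pairs at even times, using the inputs at odd times to steer the undisturbed system.

Near this tuple the depth is $2(n+1)s$, and Lemmas 1 and 4 give a uniform bound $\Lambda\le\bar\Lambda$. Fix $\varepsilon\le\min\{1,\theta_0/(4\bar\Lambda+1)\}$. Since $R\bar y$ is locally bounded, Lemma 1 gives $D<\infty$ on a smaller neighborhood. For small enough $\delta_0\le\min\{\varepsilon^2,\gamma_2/4\}$, all admissible disturbances keep the samples in that neighborhood. The margin (14) is then at most $\theta_0$, and Theorem 2(ii) applies. ∎

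Suppose also that $s\ge2s_0$, that $X_0$ has nonempty interior and that $X_1\ne\emptyset$. By Theorem 3(ii), no method works for all disturbances with an open-loop experiment of length $n\lfloor s/4\rfloor$, even one chosen with knowledge of $f$. The optimal length is thus of order $ns$, whatever the degree. For comparison, the rank condition of [1] with a full dictionary of degree $d$ requires at least $\binom{n+d}{d}-1$ samples.

**Randomly sampled systems.** Consider any $s$-sparse dt-IAPS with $X\subseteq[-1,1]^n$. Let the points $z(k)$ be independent and uniform on $[1,2]^{n+m}$, as in an experiment with resets. Then $\operatorname{dep}(X)=T$, and the samples are almost surely generic.

**Proposition 2.** There are a polynomial $T_0$ and an absolute constant $C_0$ such that, for $\beta\in(0,1)$ and $T\ge T_0(n,m,s)+C_0\log(1/\beta)$, one has $\Lambda\le6s\,e^{16s}$ with probability at least $1-\beta$.

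*Proof.* *One variable.* Let $g(t)=\sum_{i=1}^jc_it^{a_i}$ with integers $a_1>\dots>a_j\ge0$, and let $t_1,\dots,t_j\in[1,2]$ be distinct. We use standard facts on Schur polynomials [19, Ch. I]. Up to sign, $\det[t_l^{a_i}]$ is the Vandermonde determinant times $\mathsf s_\lambda(t_1,\dots,t_j)$, where the partition $\lambda$ has parts $\lambda_i=a_i-j+i$.

Delete the exponent $a_i$ and the point $t_l$, and let $\hat t$ denote the remaining points. Let $\lambda'$ be $\lambda$ without its $i$th part. The partition $\lambda''$ of the resulting minor is obtained by adding one to the first $i-1$ parts of $\lambda'$. Pieri's rule, followed by the branching rule and $t_l\ge1$, gives
$$\mathsf s_{\lambda''}(\hat t)\le\mathsf e_{i-1}(\hat t)\,\mathsf s_{\lambda'}(\hat t)\le\mathsf e_{i-1}(\hat t)\,\mathsf s_\lambda(t_1,\dots,t_j),$$
where $\mathsf e_i$ is the elementary symmetric polynomial. Since $\sum_i\mathsf e_{i-1}(\hat t)\le3^{j-1}$, Cramer's rule yields
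$$|c|_1\le3^{j-1}\sum_l\frac{|g(t_l)|}{\prod_{l'\ne l}|t_l-t_{l'}|}.$$
Let $j\ge2$. If $\{t\in[1,2]:|g(t)|\le M\}$ has measure $\varsigma>0$, it contains $j$ points spaced at least $\varsigma/(j-1)$ apart. Hence
$$|c|_1\le\frac{(6(j-1)/\varsigma)^{j-1}}{(j-1)!}\,M\le(6e/\varsigma)^{j-1}M.$$
Integrating this tail bound for uniform $t$ gives $\mathbb E\log^+(|c|_1/|g(t)|)\le4(j-1)$. The same bound is trivial for $j=1$.

*Several variables.* For any scalar polynomial $h$ with $j$ terms and any coefficient $c_\alpha$, we claim that
$$\mathbb E\log^+\big(|c_\alpha|/|h(z)|\big)\le4(j-1).$$
Expand $h$ in powers of its first variable, and suppose that $j'$ powers occur. The coefficient polynomial $h'$ containing $c_\alpha$ has at most $j-j'+1$ terms. Write $c_\alpha/h=(c_\alpha/h')(h'/h)$. Induction on the number of variables bounds the first contribution by $4(j-j')$, and the univariate estimate bounds the second by $4(j'-1)$.

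*Uniformity.* Scale a nonzero $2s$-sparse $h$ so that $\max_\alpha|c_\alpha|=e^{16s}$. By Markov's inequality, $|h(z)|\ge1$ with probability at least $1/2$.

In logarithmic coordinates, this event is decided from $2s(n+m+1)$ real parameters by $O(s(n+m))$ arithmetic operations, exponentials and comparisons. The VC dimension of such a class is polynomial in these two counts [11], [20, Theorem 8.14]. By VC uniform convergence, the stated sample size ensures, with probability at least $1-\beta$, that every such $h$ satisfies $|h(z(k))|\ge1$ at $T/4$ samples or more.

For $T\ge8(n+1)s$, at least $T/8$ of these samples lie in $K$. Since $\|M_h\|\le2s\,e^{16s}$ on $X$, we obtain $\Lambda\le2\sqrt8\,s\,e^{16s}\le6s\,e^{16s}$. ∎

For these data, the margin required in (14) is thus bounded independently of both the degree and the dimension.

## V. Conclusion

Robust safety of a discrete-time input-affine polynomial system can be certified from disturbed data without knowing its monomials or its degree. Given a bound $s$ on the number of monomials, $2(n+1)s$ generic samples that reach beyond the design region recover every design satisfying the model-based inequality with the margin (14). When $s$ is at least twice the true number of monomials, order $ns$ samples are necessary for open-loop experiments under worst-case disturbances. Reducing the number of matrix inequalities to a practical size remains open.
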